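# The Price of Drafter Invariance in Watermarked Tree-Based Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Vocabulary partitioning lets a watermarked draft tree match the acceptance probability $1-\mathrm{TV}(P,Q)$ of standard speculative decoding while leaving two possible sources for each token. We study the cost of removing this ambiguity through *drafter invariance*: given the key, the output law must not depend on the draft distribution. Consider one tree node with $k$ branches, an ideal random key, and a large vocabulary of size $V$, any token of which may be drafted. Among unbiased, drafter-invariant schemes with acceptance at least $1-\mathrm{TV}(P,Q)$ for all $P,Q$, we determine the least worst-case loss of watermark strength for every $k$, up to an absolute additive constant. One branch loses all $\log V$ nats, as in the known no-go theorem. Two branches lose only $3\log\log V$, three lose $\log\log V+\log\log\log\log V$, and $k\ge4$ lose $\log_+\frac{\log V}{k\log k}$. The loss starts to vanish at $k\sim\log V/\log\log V$. It can be exactly zero from $k=\log_2V-\Theta(\log\log V)$ on, and not earlier.

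## 1 Introduction

A language-model watermark ties each sampled token to a recoverable pseudorandom key (Aaronson, 2023; Dathathri et al., 2024). Speculative decoding instead ties the token to the proposal of a cheap draft model. For target distribution $P$ and draft distribution $Q$, it accepts the proposal with probability $1-\mathrm{TV}(P,Q)$ (Chen et al., 2023; Leviathan et al., 2023). The two goals conflict. With one draft, no nontrivial unbiased watermark can be reproduced exactly at this acceptance rate (Hu & Huang, 2024).

Anonymous (2027) extends watermarked speculation to trees by drawing one draft from each of $k$ vocabulary blocks. Acceptance remains at least $1-\mathrm{TV}(P,Q)$, and the number of sources the detector must consider falls from $k+1$ to two. The output still depends on the drafter, however, and the reported detection rates tend to fall as $k$ grows. This suggests spending the extra branches differently: *can they make the drafter invisible to the detector without giving up the acceptance guarantee?*

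We ask for three properties. (**P1**) The watermark is unbiased. (**P2**) The token and key have the same joint law as without speculation, so speculation changes the power of no detector. (**P3**) Acceptance is at least $1-\mathrm{TV}(P,Q)$ for all $P,Q$. Using no watermark satisfies all three, so the question is how much watermark strength can be kept.

**Contributions.** Our results concern one tree node, ideal keys, unrestricted drafts and worst-case distributions.

- **The no-go theorem stops at one branch.** With two branches, (P1)–(P3) can be met while keeping all but $3\log\log V+O(1)$ nats of the entropy of every target.
- **Matching bounds for every branching factor.** For large $V$, we find the optimal loss up to an additive constant independent of $k$ and $V$. The lower bounds cover all watermarks, drafters and verifiers satisfying (P1)–(P3).
- **Two thresholds.** About $\log V/\log\log V$ branches are necessary and sufficient for vanishing loss, and about $\log_2V$ for zero loss.

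**Paper organization.** Section 2 defines the problem. Section 3 describes the construction and states the results, and Section 4 discusses their limits. Related work is in App. A and all proofs are in App. B.

## 2 Preliminaries

**Watermarks and their strength.** Let $\mathcal W$ be a vocabulary of size $V$. A decoder $\mathcal S$ maps a distribution $P$ and a random key $\zeta$ to a distribution $P_\zeta=\mathcal S(P,\zeta)$. If $\mathbb E P_\zeta=P$, its strength (He et al., 2026) is
$$\mathbb E\,D_{\rm KL}(P_\zeta\|P)=\mathrm{Ent}(P)-\mathbb E\,\mathrm{Ent}(P_\zeta).$$
The *loss* of $\mathcal S$ is $\sup_P\mathbb E\,\mathrm{Ent}(P_\zeta)$, its largest shortfall from full strength. Logarithms are natural unless marked, and $\log_+=\max(\log,0)$.

**Speculation at one node.** A $k$-branch scheme consists of a key distribution, a decoder, a drafter and a verifier. The drafter sees $Q$, $\zeta$ and private coins, and proposes a set $\mathcal D\subseteq\mathcal W$ of at most $k$ tokens. The verifier sees all of this, together with $P$ and its own coins, and outputs a token $w$.

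**Definition 2.1.** A scheme is *admissible* if, for all $P,Q$:

- (P1) $\mathbb E P_\zeta=P$;
- (P2) the conditional law of $w$ given $\zeta$ is $P_\zeta$;
- (P3) $\mathbb P(w\in\mathcal D)\ge1-\mathrm{TV}(P,Q)$.

Let $\Delta_k(V)$ be the infimum of the loss over admissible $k$-branch schemes.

Unwatermarked speculative decoding is admissible, so $\Delta_k(V)\le\log V$. Vocabulary partitioning is unbiased and satisfies (P3), but it does not satisfy (P2).

## 3 Method

### 3.1 Algorithm Description

Write $\ell=\log V$, $\gamma=\ell^{-2}$ and $\delta=\mathrm{TV}(P,Q)$.

**Main motivation: rare crowding.** A strong watermark concentrates on a few tokens favoured by the key. Occasionally $Q$ contains too many favoured tokens for the drafter to cover. A uniformly random draft can compensate if this has probability roughly below $\delta/V$. We therefore spread the watermark over just enough tokens to make crowding that rare.

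**Shared points.** Take a unit-intensity Poisson process on $\mathcal W\times[0,1]\times[0,\infty)$. A point $(v,u,t)$ has token $v$ and arrival time $t$. It lies *under $P$* if $u\le P(v)$. Points under $P$ arrive at rate one. Independently of their times, their tokens are i.i.d. from $P$, and each fails to lie under $Q$ with probability $\delta$. The points under $Q$ but not $P$ form an independent process of rate $\delta$.

**Layers.** A *$b$-branch layer* has a key $\xi$ made of finitely many independent such processes, and two rules.

- The first reads only the arrival times of the points under $P$. It gives finitely many of these points weights $\nu(z)\ge0$, with total $|\nu|\le1$.
- The second uses $Q$, $\xi$ and coins to pick at most $b$ points.

The *mass* $\theta=\mathbb E|\nu|$ does not depend on $P$. The layer *fails* if some set $A$ of weighted points under $Q$ has
$$\nu(A)>\mathbb P(\text{a point of $A$ is picked}\mid\xi).$$
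Let $C$ be the set of weighted points under $Q$, or $C=\emptyset$ if the layer fails.

The weighted Hall theorem says that demands in a bipartite graph can be met whenever no set demands more than its neighbours supply (Gale, 1957). Hence there is a randomized rule that selects at most one picked point, and selects each $z\in C$ with probability exactly $\nu(z)$.

**Stacking.** We place a layer on top of an admissible *inner* scheme with an independent key. The drafter proposes the inner drafts and the tokens of the picked points. With probability $\gamma$, it replaces the picks by one uniformly random token, the *guess*. Verification has three steps.

1. If there was no guess, apply the selection rule. If a point is selected, output its token.
2. If nothing has been output, then with probability $\frac{(1-\gamma)(|\nu|-\nu(C))}{1-(1-\gamma)\nu(C)}$ draw a point outside $C$ in proportion to $\nu$, and output its token.
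3. Otherwise, run the inner verifier.

### 3.2 Theoretical Guarantees

**Lemma 3.1 (Stacking).** *Suppose a $b$-branch layer has mass $\theta\ge1/4$, satisfies $\mathrm{Ent}(\nu/|\nu|)\le h$ whenever $\nu\neq0$, and fails with probability at most $\delta\gamma/(4V)$ for all $P,Q$. Then stacking preserves admissibility, and with $\theta'=(1-\gamma)\theta$,*
$$\Delta_{b+k}\le\mathrm{Ent}(\theta',1-\theta')+\theta'h+(1-\theta')\Delta_k .$$

With suitable layers, stacking is optimal up to a constant.

**Theorem 3.2 (Optimal loss).** *For $V\ge3$, $\Delta_1(V)=\log V$. There are absolute constants $C_0,V_0$ such that $|\Delta_k(V)-d_k(V)|\le C_0$ for all $V\ge V_0$ and $k\ge2$, where*
$$d_k(V)=\begin{cases}3\log\log V,&k=2,\\ \log\log V+\log\log\log\log V,&k=3,\\[2pt] \log_+\dfrac{\log V}{k\log k},&k\ge4.\end{cases}$$

The case $k=1$ is essentially the theorem of Hu & Huang (2024).

### 3.3 Effects of the Branching Factor

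**Why two and three branches are special.** On the hard instances, one branch is almost always unavailable for strongly favoured tokens. With $k=2$, the other branch must cover those tokens alone, so their total weight must be sharply concentrated. With $k=3$, a spare branch absorbs fluctuations, but only if some weight is set aside at each of about $\log\log\log V$ scales. A fourth branch makes this reserve cost $O(1)$.

**When the loss disappears.** The additive constant in Theorem 3.2 hides two thresholds.

**Theorem 3.3 (Thresholds).**

*(a) Fix $c>0$, let $k=\lfloor c\log V/\log\log V\rfloor$, and let $V\to\infty$. If $c>1$, then $\Delta_k(V)\to0$. If $c<1$, then $\liminf\Delta_k(V)\ge\log(1/c)$.*

*(b) An admissible $k$-branch scheme with zero loss exists only if $V\le64k^62^k$. One exists, with the unmodified Gumbel-max decoder, if $k\ge3$ and $V\le e(k-2)2^{k-2}$. Hence the least such $k$ is $\log_2V-\Theta(\log\log V)$.*

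**Remark 3.1.** For $V=150{,}000$, inequality (10) in App. B.4 with $n=8$ rules out zero loss for $k\le4$. This covers the branching factors in the main experiments of Anonymous (2027). Fifteen branches suffice.

## 4 Discussion

For a fixed branching factor and a large vocabulary, a scheme with the standard acceptance guarantee cannot be both drafter-invariant and of full strength. From two branches on, however, the unavoidable loss is only doubly logarithmic in $V$.

The constants in Theorem 3.2 are large, and we make no throughput claims. Property (P3) concerns total acceptance at one node, and our schemes meet it exactly with the help of a guess that may lie outside the support of $Q$. Finally, (P2) is stronger than using a single key. Our lower bounds do not apply to single-key schemes whose conditional output law depends on $Q$.

## A Related Work

**Watermarking with speculative decoding.** Property (P2) is the sense in which Hu & Huang (2024) require a watermark to be maintained. He et al. (2026) introduce the strength measure and study mixtures of a watermark with unwatermarked sampling, an idea that stacking extends. They and Anonymous (2027) obtain full strength and (P3) by giving up (P2). Sander et al. (2026) avoid a separate residual key by continuing the draft's exponential race, which also leaves the output dependent on $Q$.

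The closest work is Liu et al. (2026). Their multi-draft scheme is drafter-invariant at full strength, with acceptance at least $1-\sum_vP(v)\big(\frac{P(v)}{P(v)+Q(v)}\big)^k$. This bound does not imply (P3), and they leave the underlying trade-off open. Theorem 3.3(b) shows that no invariant full-strength scheme has (P3) for fixed $k$ and large $V$. Theorem 3.2 gives the strength that must be sacrificed to obtain it.

**Coupling without communication.** Sampling shared points under a density is due to Kleinberg & Tardos (2002) and Holenstein (2007). Daliri et al. (2025) introduced drafter invariance, and Rowan et al. (2025) studied lists of drafts. Our hard instances are random overlapping sets, as in Bavarian et al. (2016), whose ordering argument we adapt for necessity in Theorem 3.3(b). Sufficiency there adds a guess to the race-based drafts of Kobus & Gündüz (2025). Its calculation follows the generalized Poisson matching lemma of Li & Anantharam (2021).

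**Multi-draft verification.** The view of verification as a transport problem with subset constraints comes from Sun et al. (2023) and Hu et al. (2025).

## B Proofs of Main Results

Put $\rho=\log\log\ell$, so that $d_3=\log(\rho\ell)$. Implied constants are absolute. We take $V$ large, except for the case $k=1$ and Theorem 3.3(b).

### B.1 Proof of Lemma 3.1

Let $\bar\nu$ be the token marginal of $\nu$, and let $P'_{\zeta'}$ be the inner watermark. Given both keys, the output has law
$$P_\zeta=(1-\gamma)\bar\nu+\big(1-(1-\gamma)|\nu|\big)P'_{\zeta'}.$$
This does not involve $Q$, which proves (P2). The weights depend only on arrival times, so $\mathbb E\bar\nu=\theta P$, which proves (P1). The loss bound follows from the entropy bound for a mixture, independence of the keys, and Jensen's inequality.

For (P3), put $\sigma=|\nu|-\nu(C)$. The expected weight of the points not under $Q$ is $\theta\delta$. Hence
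$$\mathbb E\sigma\le\theta\delta+\delta\gamma/(4V)\le\theta\delta(1+\gamma/V).$$
Step 1 always outputs a draft. Given $\xi$, step 2 produces the output with probability $(1-\gamma)\sigma$. It does so with a correct guess with probability at least $(1-\gamma)\sigma\gamma/V$. Step 3 is reached with probability $1-\theta'$, independently of the inner scheme. Therefore
$$\mathbb P(w\notin\mathcal D)\le\theta'\delta(1+\gamma/V)(1-\gamma/V)+(1-\theta')\delta\le\delta.\qquad\square$$

### B.2 Proof of Theorem 3.2: Upper Bounds

**Flat layers.** Fix integers $m,b\le M$ and a time $\lambda$. The drafter chooses a uniform $b$-subset of $[M]$ and picks the points under $Q$ with those arrival ranks. Let $q_j$ be the probability that the subset meets a given $j$-set. The increments of $q_j$ are nonincreasing, so $q_j\ge jq_m/m$ for $j\le m$.

Among the first $m$ points under $P$, give weight $q_m/m$ to those that arrive by time $\lambda$. We may take $h=\log m$.

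Failure requires a weighted point whose rank under $Q$ exceeds $M$. In that case more than $M$ points under $Q$ arrive by time $\lambda$, and at least one of them is not under $P$. With $N\sim\mathrm{Poi}(\lambda)$, we obtain
$$\mathbb P(\text{fail})\le\delta\,\mathbb E[N;N>M]=\delta\lambda\,\mathbb P(N\ge M),\qquad\theta=\frac{q_m}{m}\mathbb E\min(N,m).\tag{1}$$
If $\lambda=m$, then $\mathbb E(m-N)_+\le\sqrt m/2$, so $\theta\ge q_m\big(1-\frac1{2\sqrt m}\big)$.

**Two branches.** Take $b=1$, $\lambda=m=\lceil9\ell^3\rceil$ and $M=\lceil(1+1/\ell)m\rceil$. Chernoff's bound gives $\mathbb P(N\ge M)\le V^{-3}$, and $\theta=1-O(1/\ell)$. Lemma 3.1 and $\Delta_1\le\ell$ give $\Delta_2\le3\log\ell+O(1)$.

**Three and four branches.** Let $b\in\{2,3\}$ and $\kappa=\rho^{3-b}$. We construct a $b$-branch layer with $\theta=1-O(1/\ell)$ and $h=\log(\kappa\ell)+O(1)$. Lemma 3.1 then gives $\Delta_{b+1}\le\log(\kappa\ell)+O(1)$, as required.

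*Weights.* Let $u_i=\exp(-6\cdot2^i)$, and let $r$ be the least index with $u_r\le1/\ell$. Then $2^r\le\log\ell$ and $u_r\ge\ell^{-2}$. Use one process for each level $i=0,\dots,r$, and set
$$m_i=\lceil\kappa\ell u_i^{-3}\rceil,\qquad\lambda_i=m_i+m_i^{2/3},\qquad p_i=\tfrac14\big(3^{-i}+2^{-i}/\rho\big)\ \ (i\ge1),\qquad p_0=1-\sum_{i=1}^rp_i.$$
Call the layer *active* if, at every level $i$, the number of points under $P$ by time $\lambda_i$ lies in $[m_i,m_i+2m_i^{2/3}]$. If so, the first $m_i$ of them each get weight $(1-1/\ell)p_i/m_i$. Otherwise $\nu=0$.

The layer is inactive with probability at most $2(r+1)\exp(-\ell^{1/3}/6)$, so $\theta=1-O(1/\ell)$. Since $p_i\le2^{-i}$ and $\sum_ip_i2^i=O(1+r/\rho)=O(1)$, we may take
$$h=\sum_ip_i\log(m_i/p_i)=\log(\kappa\ell)+O(1).$$

*Picks.* Let $G_i$ consist of the level-$i$ points under $Q$ that arrive by time $\lambda_i$, extended to the first $m_i$ such points if there are fewer. Give each point of $G_i$ size $\omega=p_i/m_i$. Let $G=\bigcup_iG_i$, and let $X=\omega(G)-1\ge0$ be the excess.

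Call a level $i\ge1$ *affordable* if $2(2X)^{b-1}\le p_i$. For both values of $b$,
$$\text{level $i$ is not affordable}\ \Longrightarrow\ X>\tfrac1{16}\max(3^{-i},2^{-i}/\kappa).\tag{2}$$
Let $j$ be the largest affordable level, or $j=1$ if there is none. Pick one uniform point from $G_j$. Independently, pick $b-1$ i.i.d. points from $G\setminus G_j$ in proportion to $\omega$.

*Hall's condition.* We claim that an active layer does not fail if both of the following hold.

- (i) $|G_i|\le(1+u_i)m_i$ for all $i$.
- (ii) Whenever $1\le i<r$ and level $i+1$ is not affordable, at least $u_im_i$ of the first $m_i$ level-$i$ points under $P$ are not under $Q$.

By (i), $X\le u_0<1/48$. Thus level 1 is affordable, and so is level $j$. Given a set $A$ of weighted points under $Q$, we have $A\subseteq G$. Put
$$\alpha=1-|A\cap G_j|/m_j,\qquad a=1-p_j-\omega(A\setminus G_j)\in[0,1-p_j].$$
It suffices to prove
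$$\Big(\frac{a+X}{1-p_j+X}\Big)^{b-1}\frac{\alpha+u_j}{1+u_j}\le1-\Big(1-\frac1\ell\Big)(1-a-p_j\alpha),$$
because the left side bounds the probability of missing $A$ and the right side equals $1-\nu(A)$. The left side is convex in $a$ and the right side is affine, so we check the endpoints, using $p_j\le1/2$.

At $a=1-p_j$, the left side is $1-\frac{1-\alpha}{1+u_j}\le1-p_j(1-\alpha)$, which suffices. At $a=0$, the left side is at most $p_j(\alpha+u_j)/2$ and the right side is at least $p_j\alpha+1/(2\ell)$. If $j<r$, then (ii) gives $\alpha\ge u_j$. If $j=r$, then $u_j\le1/\ell$. The claim follows.

*Failure probability.* Since $m_i^{-1/3}\le u_i\ell^{-1/3}$, condition (i) is violated at level $i$ with probability at most $\exp(-m_iu_i^2/12)\le V^{-7}$.

Consider (ii) at level $i$. If $\delta\ge2u_i$, a binomial lower-tail bound gives violation probability at most $\exp(-m_iu_i/4)\le V^{-7}$.

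For smaller $\delta$, let $Y_l\sim\mathrm{Poi}(\delta\lambda_l)$ count the level-$l$ points under $Q$ but not $P$ by time $\lambda_l$. Put $Z=\sum_lp_lY_l/m_l$. An active layer has $X\le2\ell^{-1/3}+Z$. By (2) and $3^i\le\log^2\ell$, a violation then forces
$$Z\ge z_i:=\tfrac1{96}\max(3^{-i},2^{-i}/\kappa).$$
If $\delta<2u_i$, then $Z$ has mean at most $4u_i$ and jumps of size at most $1/m_0$. Chernoff's bound gives
$$\mathbb P(Z\ge z_i)\le(4eu_i/z_i)^{z_im_0}\le\exp(-2^iz_im_0)\le V^{-7}.$$
An inactive layer never fails, so $\mathbb P(\text{fail})\le V^{-6}$.

It remains to gain a factor $\delta$. For an active layer and any $\delta$, violating (i) forces $Y_i\ge u_im_i/2\ge2$, and violating (ii) forces $\sum_lY_l\ge z_im_0\ge2$. Thus also $\mathbb P(\text{fail})\le(\delta\sum_l\lambda_l)^2\le(\delta\ell^8)^2$. The geometric mean of the two bounds is $\delta\ell^8V^{-3}\le\delta\gamma/(4V)$.

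**More branches.** For $4\le k<16$, use $\Delta_k\le\Delta_4$. For $k\ge16$, take a flat layer with
$$b=\lfloor k/2\rfloor,\qquad\lambda=m=\lceil6\ell/(b\log b)\rceil,\qquad M=bm.$$
Then $q_m\ge1-1/e$, so $\theta\ge1/4$. Also $\mathbb P(N\ge M)\le(e/b)^{bm}\le V^{-3}$. Both $\log m$ and $d_{k-b}$ are at most $d_k+O(1)$. Lemma 3.1 gives
$$\Delta_k-d_k\le O(1)+\tfrac45(\Delta_{k-b}-d_{k-b})_+ .$$
Induction on $k$ bounds the left side by an absolute constant. $\square$

### B.3 Proof of Theorem 3.2: Lower Bounds

**One branch.** Taking $P=Q$ shows that the draft has conditional law $Q_\zeta$. Hence
$$\mathbb P(w\in\mathcal D)\le\sum_v\mathbb E\min(P_\zeta(v),Q_\zeta(v))\le\sum_v\min(P(v),Q(v)).$$
Property (P3) forces equality in each term. So $P(v)=Q(v)$ implies $P_\zeta(v)=Q_\zeta(v)$ almost surely, and we may write $P_\zeta(v)=F_v(P(v))$.

For distinct $u,v,z$, two-point distributions give $F_u(1/V)=1-F_z(1-1/V)=F_v(1/V)$. The decoder therefore leaves the uniform distribution unchanged, and its loss is $\log V$.

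**The hard instances.** Fix an admissible scheme and $n\ge k$. For $x,y\in\mathcal W^n$, run the scheme with $P$ and $Q$ the empirical distributions of $x$ and $y$. By (P1), $w$ occurs in $x$ almost surely. Let $I$ be a uniform position with $x_I=w$. Form $J\subseteq[n]$ by choosing one uniform position in $y$ for each drafted token that occurs in $y$.

Condition on $\zeta,x,y$. By (P2), the law $f(x)=(f_i(x))_i$ of $I$ does not depend on $y$. The law of $J$ does not depend on $x$. Write $\pi_i(y)$ for the probability that $i\in J$, so that $\sum_i\pi_i\le k$. Both laws are equivariant under permutations of positions.

In the *$R$-experiment*, for $R\subseteq[n]$, the tuple $x$ is uniform. The tuple $y$ is obtained by resampling the coordinates in $R$ independently and uniformly.

**Lemma B.1.** *In every $R$-experiment, $\mathbb P(I\notin R\cup J)\le3n^2/V$.*

*Proof.* The sampled tokens are distinct except with probability at most $2n^2/V$. When they are distinct, $1-\mathrm{TV}(P,Q)=1-|R|/n=\mathbb P(I\notin R\mid x,y)$. Then (P3) gives
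$$\mathbb P(I\notin R\cup J\mid x,y)=\mathbb P(I\notin R,\,w\notin\mathcal D\mid x,y)\le\mathbb P(I\in R,\,w\in\mathcal D\mid x,y).$$
For $i\in R$, the token $x_i$ is uniform and independent of $\mathcal D$. So the right side has mean at most $nk/V$. $\square$

**An envelope for the watermark.** Now fix $\zeta$, and put $H=\mathbb E_x\mathrm{Ent}(f(x))$. When $x$ has distinct entries, $\mathrm{Ent}(f(x))=\mathrm{Ent}(P_\zeta)$. Hence the loss is at least $\mathbb E_\zeta H-(n^2/V)\log n$. Define
$$\varphi(v)=\max\{t\in[0,1]:\mathbb P(f_1(x)\ge t\mid x_1=v)\ge n^{-2}\},\qquad\Phi=\varphi(x_I).$$
Write $\langle g\rangle=\frac nV\sum_vg(v)$ and $\Lambda(t)=\langle\mathbf 1_{\varphi\ge t}\rangle$.

Each event $f_i(x)>\varphi(x_i)$ has probability at most $n^{-2}$. Also $H=\mathbb E\log(1/f_I(x))$. Thus, for bounded $F:[0,1]\to[0,\infty)$ and $0<t\le1$,
$$\mathbb EF(\Phi)\le\langle\varphi F(\varphi)\rangle+\frac{\sup F}n,\qquad H\ge\mathbb E\log\frac1{\max(\Phi,t)}-\frac{\log(1/t)}n.\tag{3}$$
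Combining these gives
$$H\ge(1-2/n)\log(1/t)-\langle\varphi\log_+(\varphi/t)\rangle.\tag{4}$$

The drafter must nearly cover this envelope. Let $\Gamma(y)=\sum_i(\varphi(y_i)-\pi_i(y))_+$. In the experiment with $R=[n]\setminus\{1\}$, the tuples $x,y$ are independent given $x_1$. Therefore
$$\mathbb P(I\notin R\cup J\mid\zeta)\ge\mathbb E(f_1(x)-\pi_1(y))_+\ge n^{-2}\,\mathbb E(\varphi(y_1)-\pi_1(y))_+=n^{-3}\,\mathbb E\Gamma.\tag{5}$$

Suppose $u=\lceil(k+1)/t\rceil\le n$. If $u$ coordinates of $y$ have $\varphi\ge t$, then $\Gamma\ge1$. Take $u$ disjoint groups of $\lfloor n/u\rfloor$ coordinates. Each contains such a coordinate with probability at least $1-e^{-\Lambda(t)/(2u)}\ge\frac14\min(\Lambda(t)/u,1)$. By independence and Markov's inequality,
$$\min(\Lambda(t)/u,1)\le4(\mathbb E\Gamma)^{1/u}.\tag{6}$$

**Good keys.** Let $k\ge2$ and $t_0=16k\log k/\ell$. If $t_0\ge1$, then $d_k=O(1)$ and there is nothing to prove. Otherwise take $n=\lfloor V^{1/20}\rfloor\ge k$. Call $\zeta$ *good* if $\mathbb P(I\notin R\cup J\mid\zeta)\le V^{-3/4}$ in each of these experiments:

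- $R=[n]\setminus\{1\}$;
- $R=[k]$;
- $R$ random, containing each position independently with probability $e^{-6s}$, for each integer $1\le s\le\log\ell$.

By Lemma B.1 and Markov's inequality, a key is good with probability $1-o(1/\ell)$. Since $H\ge0$, it suffices to show $H\ge d_k-O(1)$ for a fixed good key.

For such a key, (5) gives $\mathbb E\Gamma\le V^{-3/5}$. Using $u\le2k/t$ in (6), we get
$$\Lambda(t)\le\frac{8k}t\,e^{-\ell t/(4k)}\qquad\text{for }t\ge6k/\ell.\tag{7}$$

**Four or more branches.** Summing over dyadic ranges and using (7),
$$\langle\varphi\log_+(\varphi/t_0)\rangle\le\sum_{i\ge0}2^{i+1}t_0(i+1)\Lambda(2^it_0)\le\sum_{i\ge0}16(i+1)k^{1-4\cdot2^i}=O(1).$$
So (4) gives $H\ge\log(1/t_0)-O(1)$, as required.

**One branch is reserved.** Let $k\in\{2,3\}$. Then $\langle\varphi\rangle\le k+\mathbb E\Gamma\le4$, so $\Lambda(t)\le4/t$. Put $\tau=n^{-1/6}$, and call a token *heavy* if $\varphi\ge\tau$. Let $B$ be the event that $J$ consists of $k$ positions of $y$ carrying heavy tokens.

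In the experiment with $R=[k]$,
$$\mathbb P(J=R\mid y)\le\mathbb P(I\in R\mid x)+\mathbb P(I\notin R\cup J\mid x,y).$$
Multiply by the indicator that $y_1,\dots,y_k$ are heavy, which is independent of $x$, and take expectations. Summing over the at most $n^k$ possible sets $J$ gives, for uniform $y$,
$$\mathbb P(B)\le\Lambda(\tau)^k\,k/n+n^kV^{-3/4}=O(n^{-1/2}).\tag{8}$$

**Two branches.** Let $\psi=\varphi\mathbf 1_{\varphi\ge\tau}$, $\mu=\langle\psi\rangle$ and $Y=\sum_i\psi(y_i)$. We have $Y\le1+\mathbb P(B\mid y)+\Gamma$ and $\Gamma\le n$. By (8), $\mathbb E(Y-1)_+^2=O(n^{-1/2})$, and in particular $\mu\le1+o(1/\ell)$. Put $\eta=\max(1-\mu,1/\ell)$.

Let $g:\mathcal W\to[0,1]$ be supported on heavy tokens and satisfy $\langle g^2\rangle\le\ell/80$. Its mean $\bar g=\langle g\rangle/n$ is $O(n^{-5/6})$. Tilt each $y_i$ to have density $1+g-\bar g$. The joint likelihood ratio has second moment at most $e^{\langle g^2\rangle}$. Bounding the tilted mean of $Y$ by Cauchy–Schwarz gives
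$$(1-\bar g)\mu+\langle g\psi\rangle\le1+O(e^{\ell/160}n^{-1/4})=1+o(1/\ell).$$
Hence every such $g$ has $\langle g\psi\rangle\le2\eta$.

Set $s=\ell/(240\eta)$ and $T=\langle\psi\min(s\psi,1)\rangle$. If $T>3\eta$, then $g=(3\eta/T)\min(s\psi,1)$ has $\langle g\psi\rangle=3\eta$ and $\langle g^2\rangle\le s\langle g\psi\rangle=\ell/80$. This is a contradiction, so $T\le3\eta$.

Let $t=\eta/s=240\eta^2/\ell\in[\ell^{-3},1]$. Splitting at $\psi=1/s$,
$$\langle\psi\log(\psi/t)\rangle\le T/(st)+T\log(1/t)\le3+3\eta\log(1/t).$$
Apply (4) with threshold $\tau$, and use $\log(1/\tau)\sim\ell/120$:
$$\begin{aligned}H&\ge(1-\mu)\log(1/\tau)+\mu\log(1/t)-\langle\psi\log(\psi/t)\rangle-o(1)\\&\ge(\eta-2/\ell)\log(1/\tau)+(1-4\eta)\log(1/t)-4\\&\ge3\log\ell+\eta\ell/200-2\log(\eta\ell)-O(1).\end{aligned}$$
The function $z/200-2\log z$ is bounded below, so $H\ge3\log\ell-O(1)$.

**Three branches.** We may assume $H\le2\log\ell$. Then (3) gives $\mathbb P(\Phi<\tau)\le\ell^{-1/2}$.

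*Step 1: the top scale.* Let $t'$ be the largest $t$ with $\Lambda(t)\ge\ell/\sqrt{\log\ell}$, and put $t_*=\max(t',1/(\rho\ell))$. Then $\langle\mathbf 1_{\varphi>t_*}\rangle\le\ell/\sqrt{\log\ell}$. Together with (7), this gives $\langle(\ell\varphi)^4\mathbf 1_{\varphi>t_*}\rangle=O(\ell)$. By Cauchy–Schwarz,
$$\langle\varphi\log_+(\varphi/t_*)\rangle\le\frac\rho\ell\big\langle(\ell\varphi)^2\mathbf 1_{\varphi>t_*}\big\rangle=O\big(\rho(\log\ell)^{-1/4}\big)=o(1).\tag{9}$$
If $t_*=1/(\rho\ell)$, then (4) finishes the proof. Otherwise $t_*=t'=a/\ell$ with $a>1/\rho$.

Let $c=10^{-4}$. For each integer $s\in[\sqrt{\log\ell},\frac1{12}\log\ell]$, put $t_s=e^{-s}t_*\ge\tau$. We will show that $\mathbb P(\Phi<t_s)\ge ca/(2s)$.

*Step 2: crowding the draft distribution.* Put $\alpha=e^{-6s}$ and
$$g=e^{-2s}\mathbf 1_{\varphi\ge t_s}+\beta\mathbf 1_{\varphi\ge t_*},\qquad\text{where }\beta\Lambda(t_*)=c\ell/s.$$
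Then $\beta\le c$ and $g\le1$. Since $\Lambda(t_s)\le4\rho\ell e^s$, we have $\langle g\rangle\le2c\ell/s$ and $\bar g=\langle g\rangle/n\le\alpha$.

Let $\mathbb P$ denote the experiment with random $R$ of rate $\alpha$. Define a second experiment $\mathbb P'$ as follows. Draw $x$ uniformly. Independently for each $i$, with probability $(\alpha+g(v))/V$ for each token $v$, put $i$ in $R$ and set $y_i=v$. Otherwise set $y_i=x_i$.

The likelihood ratio $d\mathbb P'/d\mathbb P$ is at most $e^{7sN}$, where $N$ counts the $i\in R$ with $g(y_i)>0$. Under $\mathbb P'$, the count $N$ is binomial with mean at most $4c\ell/s$. So $\mathbb P'(N>24c\ell/s)\le2^{-24c\ell/s}$. Every random variable $Z\ge0$ therefore satisfies
$$\mathbb E'Z\le V^{168c}\,\mathbb EZ+2^{-12c\ell/s}(\mathbb E'Z^2)^{1/2}.$$
Since $168c<1/40$, it follows that $\mathbb P'(B)$, $\mathbb P'(I\notin R\cup J)$ and $\mathbb E'\Gamma$ are each at most $1/\ell$. For the last bound, note that the $y_i$ are i.i.d. with density $1+g-\bar g\le2$. Thus $\Gamma\le\sum_i\varphi(y_i)$ has second moment at most $72$.

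*Step 3: a second branch is reserved.* Let $E$ be the event that $B$ does not occur and $J$ has two positions with $\varphi(y_i)\ge t_s$. Under $\mathbb P'$, given $(y,J)$, positions lie in $R$ independently, with probabilities
$$\frac{\alpha+g(y_i)}{1+g(y_i)-\bar g}\ge\frac{g(y_i)}2.$$
So with probability at least $e^{-4s}\mathbb P'(E)/4$, the event $E$ occurs and both positions lie in $R$. No position of $J\setminus R$ is then heavy. Hence $I\in R$, or $I\notin R\cup J$, or $\Phi<\tau$.

Under $\mathbb P'$, the pair $(x,I)$ has its original law and is independent of $R$. Therefore
$$\mathbb P'(E)\le4e^{4s}\big(2\alpha+\ell^{-1}+\ell^{-1/2}\big)\le16e^{-2s}.$$

*Step 4: weight below each scale.* Let $\mu=\langle\varphi\mathbf 1_{\varphi\ge t_s}\rangle$. By the choice of $g$ and the definition of $\Gamma$,
$$(1-\bar g)\mu+\frac{ca}s\le\mathbb E'\sum_i\varphi(y_i)\mathbf 1_{\varphi(y_i)\ge t_s}\le1+\mathbb P'(E)+2\mathbb P'(B)+\mathbb E'\Gamma=1+O(e^{-2s}).$$
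Using (3), $a>1/\rho$ and $s\ge\sqrt{\log\ell}$, we obtain $\mathbb P(\Phi<t_s)\ge1-\mu-1/n\ge ca/(2s)$.

Over the allowed values of $s$, we have $\sum1/s\ge\rho/3$. Now (3), with threshold $\tau$, and (9) give
$$H\ge\log\frac1{t_*}+\sum_s\mathbb P(\Phi<t_s)-o(1)\ge\log(\rho\ell)+\frac{ca\rho}6-\log(a\rho)-o(1)\ge\log(\rho\ell)-O(1).\qquad\square$$

### B.4 Proof of Theorem 3.3

**(a), $c>1$.** Take a flat layer with $m=1$, $M=b=k-1$ and $\lambda=2\log\ell$. Then $h=0$ and $\theta=1-\ell^{-2}$. By (1), it fails with probability at most $\delta\lambda(e\lambda/M)^M=\delta V^{-c+o(1)}$. Lemma 3.1 and $\Delta_1\le\ell$ give $\Delta_k=O(1/\ell)$.

**(a), $c<1$.** Fix $t\in(c,1)$ and take $n=\lceil\ell^2\rceil$. By Lemma B.1, Markov's inequality and (5), the key satisfies $\mathbb E\Gamma\le V^{-1+o(1)}$ with probability at least $1-1/\ell$.

For such keys, (6) applies with $u\sim(c/t)\ell/\log\ell$ and gives $\Lambda(t)\le4u\ell^{-t/c+o(1)}=o(1)$. By (4), $H\ge\log(1/t)-o(1)$. Let $t\downarrow c$.

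**(b), necessity.** Let $n>k$ and $R=[n]\setminus\{1\}$. Zero loss makes $f(x)$ a point mass whenever $x$ has distinct entries. By Lemma B.1, some key therefore satisfies
$$\mathbb E\big[g(y_1)(1-\pi_1(y))\big]\le4n^2/V,\qquad\text{where }g(v)=\mathbb E[f_1(x)\mid x_1=v].$$
Represent a uniform token by a uniform $z\in[0,1]$, with tokens ordered so that $g(z)$ is nonincreasing. By symmetry, the left side is $\frac1n\mathbb E\sum_ig(y_i)(1-\pi_i)$. This is smallest when $J$ holds the $k$ positions of smallest $z$. So it is at least
$$\int_0^1g(z)F(z)\,dz,\qquad F(z)=\mathbb P(\mathrm{Bin}(n-1,z)\ge k).$$
The output always lies in $x$, so $n\int_z^1g\ge(1-z)^n$. Since $F$ increases from $0$, integration by parts bounds the integral below by $\int_0^1(1-z)^{n-1}F(z)\,dz$.

To evaluate this, randomly order one marked item, $n-1$ red items and $n-1$ blue items. The integral is the probability that the first $k$ items are blue and the marked item precedes every red one. Thus
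$$\frac1n\prod_{i=0}^{k-1}\frac{n-1-i}{2n-1-i}\le\frac{4n^2}V.\tag{10}$$
Each factor is at least $\frac12(1-k/n)$. Taking $n=2k^2$ gives $V\le64k^62^k$.

**(b), sufficiency.** Let the key consist of i.i.d. $\mathrm{Exp}(1)$ variables $E_v$, and output $w=\arg\min_vE_v/P(v)$. This is the Gumbel-max decoder, so (P1) and (P2) hold with zero loss. Draft the $b=k-1$ tokens of smallest $E_v/Q(v)$, together with one uniform guess.

Fix $v$ with $P(v),Q(v)>0$, and put $r=P(v)/Q(v)$. Given $w=v$, the time $T=E_v/P(v)$ and the residuals $E_u-TP(u)$, for $u\neq v$, are independent $\mathrm{Exp}(1)$ variables. Given $T$, the tokens $u$ therefore outrank $v$ under $Q$ independently, with probabilities $1-e^{-T(rQ(u)-P(u))_+}$.

Their number is dominated by $\mathrm{Poi}(T\lambda)$, where $\lambda=\sum_u(rQ(u)-P(u))_+$. Averaging over $T$, it reaches $b$ with probability at most $(\lambda/(1+\lambda))^b$.

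Now $1+\lambda\le\max(r,1)(1+\delta)$, and $z\mapsto1-(1-z)^b$ is increasing, concave and zero at $0$. With $q=\delta/(1+\delta)$, we get
$$\mathbb P(w=v\text{ and $v$ is among the $b$ ranked drafts})\ge\min(P(v),Q(v))\,(1-q^b).$$
Summing over $v$ and including the guess,
$$\mathbb P(w\notin\mathcal D)\le\big(\delta+(1-\delta)q^b\big)\Big(1-\frac1V\Big)=\delta\big(1+(1-2q)q^{b-1}\big)\Big(1-\frac1V\Big).$$
On $[0,\frac12]$, we have $(1-2q)q^{b-1}\le\big(e(b-1)2^{b-1}\big)^{-1}\le1/V$. The rejection probability is therefore at most $\delta$. $\square$
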